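# On the Limiting Values of Schatten p-Quasi-Norm Minimization as p Tends to Zero

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a fixed matrix $X$, the quantity $\|X\|_p^p$ tends to the rank as $p\to0$. We ask what its minimum over an affine space of real matrices, not containing $0$, tends to. In the first part we prove that the limit $\rho$ exists, is an algebraic number, and is given by a formula in the degrees of minors along rational curves. If $s$ is the lowest rank in the space and $b$ is its border rank, then either $b=\rho=s$ or $b<\rho\le s$. In the second part we prove that there is no other restriction on $(b,\rho,s)$. In particular, the limits are exactly the real algebraic numbers $\ge1$. We also show that $\delta_{s-1}<1$ forces all minimizers to have the lowest rank when $p$ is below a threshold depending on the data, and that $\delta_{s-2}<1$ does not when $s\ge2$.

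**Keywords and Phrases:** Schatten quasi-norm, rank minimization, border rank, Hankel matrices, algebraic numbers

**Subject Classifications:** 15A18; 15A60; 14P10; 90C26

## 1 Introduction

Let $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^l$ be linear and let $y\ne0$ be in its range. We call the affine space $L=\{X:\mathcal A(X)=y\}$ an *instance*. It is *rational* if it can be defined by equations with rational coefficients. Low-rank matrix recovery asks for a matrix attaining

$$s=\min_{X\in L}\operatorname{rank}(X).\tag{1}$$

A standard substitute is the Schatten $p$-quasi-norm minimization

$$\mu_p=\min_{X\in L}\|X\|_p^p,\qquad \|X\|_p^p=\sum_i\sigma_i^p(X),\quad 0<p\le1,\tag{2}$$

where $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are the singular values, followed by zeros. The two problems are usually compared through the following constants (cf. [11]).

**Definition 1.1** *The restricted isometry constant $\delta_k$ is the least $\delta\ge0$ such that $\big|\|\mathcal A(X)\|_2^2-\|X\|_F^2\big|\le\delta\|X\|_F^2$ whenever $\operatorname{rank}(X)\le k$. In particular, $\delta_0=0$.*

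Lai, Liu, Li and Wang [7, Theorem 1.3] showed that if $\delta_{2s}<1$, then (2) solves (1) for all small $p$. In that case $\mu_p\to s$. Related conditions appear in [8] and [12]. In this paper we remove the hypothesis and ask: *what does $\mu_p$ converge to, and which numbers can occur?*

The answer involves a second integer. Borrowing a term from tensor theory, define the *border rank* $b$ of $L$ as the least $k$ with $\inf_{X\in L}\sigma_{k+1}(X)=0$. Clearly $1\le b\le s$.

**Theorem 1.1** *For every instance, the limit $\rho=\lim_{p\to0}\mu_p$ exists and is an algebraic number. There is a constant $C$, depending on the instance, such that*

$$C^{-1}\rho^{1/p}\le\min_{X\in L}\|X\|_p\le C\rho^{1/p},\qquad 0<p\le1.\tag{3}$$

*Moreover, either $b=\rho=s$ or $b<\rho\le s$.*

Note that $\rho$ is algebraic even when $\mathcal A$ and $y$ have transcendental entries.

To give a formula for $\rho$, let $X(t)$ be a matrix over the field $\mathbb R(t)$ of rational functions. The degree of a rational function is the degree of its numerator minus that of its denominator. Let $d_k$ be the largest degree of a $k\times k$ minor of $X(t)$, with $d_0=0$. For $u>1$ put

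$$S_u(X)=\sum_{k=1}^{\operatorname{rank}(X)}u^{\,d_k-d_{k-1}}.$$

**Theorem 1.2** *For every instance,*

$$\rho=\inf\{S_u(X):\ u>1,\ X\in\mathbb R(t)^{m\times n},\ \mathcal A(X(t))=y\}.\tag{4}$$

Our main result is the converse of Theorem 1.1. The case $b=\rho=s$ is realized by $L=\{I_s\}$, so only the other case needs attention.

**Theorem 1.3** *Let $1\le b<s$ be integers and let $\rho\in(b,s]$ be algebraic. Then there is a rational instance, of some size, with border rank $b$, lowest rank $s$ and limit $\rho$. It can be chosen so that (1) has a unique solution and $\delta_{b-1}<1$. Consequently, the limits of $\mu_p$ over all instances are exactly the real algebraic numbers $\ge1$.*

For example, $1.001$, $\sqrt2$ and the real root of $x^5-x-1$ each occur for an instance whose unique lowest rank solution has rank two. No transcendental number ever occurs.

The classification also identifies the order of restricted isometry needed for (2) to solve (1).

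**Theorem 1.4** *(i) If $\delta_{s-1}<1$, or more generally if $b=s$, then there is $p_0=p_0(\mathcal A,y)>0$ such that every minimizer of (2) has rank $s$ for $p\le p_0$.*

*(ii) For every $s\ge2$ and every $R$, there is an instance with lowest rank $s$ and $\delta_{s-2}<1$ for which, for all small $p$, every minimizer of (2) has rank greater than $R$.*

Part (i) lowers the order $2s$ in [7] to $s-1$. It does not give uniqueness or a threshold $p_0$ independent of $y$, both of which hold under $\delta_{2s}<1$.

We now recall the closest earlier work. For vectors, Fung and Mangasarian [5] and Peng, Yue and Li [9] proved that $\ell_p$ minimization solves $\ell_0$ minimization for small $p$, for every consistent linear system. The limit there is always an integer. For matrices, Zhao [13] proved that the optimal value of a smooth surrogate converges to the lowest rank when the feasible set is compact. Razin and Cohen [10] studied a $2\times2$ completion problem in which rank one is approached only as the norm diverges.

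The proofs of Theorems 1.1 and 1.2 follow the idea of logarithmic limit sets [1], [2]. They also use the known relation between invariant factors and the growth of singular values (see [6]). To our knowledge, the limit $\rho$ and its possible values have not been determined before.

We prove Theorems 1.1 and 1.2 in §2 and Theorems 1.3 and 1.4 in §3. Some remarks follow in §4.

## 2 Proof of Theorems 1.1 and 1.2

Both theorems are immediate if $L$ is a point, so assume $d=\dim L\ge1$. We write $f\asymp g$ if $C^{-1}g\le f\le Cg$ for some constant $C$. We use multi-index notation, with $|z|=(|z_1|,\dots,|z_d|)$ and $0^0=1$.

Let $Q_k(X)$ be the sum of the squares of the $k\times k$ minors of $X$. By the Cauchy–Binet formula, $Q_k$ is the $k$-th elementary symmetric function of the $\sigma_i^2$. Hence

$$Q_k(X)^{1/2}\asymp\sigma_1(X)\cdots\sigma_k(X).\tag{5}$$

We need the following form of resolution of singularities.

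**Lemma 2.1 (Hironaka; see [3, §4])** *Let $f\not\equiv0$ be a real analytic function on a connected real analytic manifold $\Sigma$. There are a real analytic manifold $\tilde\Sigma$ of the same dimension and a proper surjective analytic map $\pi:\tilde\Sigma\to\Sigma$ such that, in suitable coordinates centered at any point, $f\circ\pi$ is a monomial times a nonvanishing analytic function.*

Let $r$ be the largest rank of a matrix in $L$.

**Lemma 2.2** *The space $L$ is covered by the images of finitely many maps $z\mapsto X(z)\in L$ of the following kind. There are $a_0,a_1,\dots,a_r\in\mathbb Z_{\ge0}^d$ with $a_1=0$, the map is defined on $\{z\in[-1,1]^d:z^{a_0}\ne0\}$, its entries are quotients of functions analytic near $[-1,1]^d$, and*

$$\sigma_k(X(z))\asymp|z|^{a_k-a_0},\qquad1\le k\le r.\tag{6}$$

**Proof.** Let $W$ be the linear span of $L$, and let $\ell$ be the linear functional on $W$ with $L=\{\ell=1\}$. Apply Lemma 2.1 to $f=\ell Q_1\cdots Q_r$ on the unit sphere $\Sigma$ of $W$.

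Convergent power series have unique factorization. So each factor of $f\circ\pi$ is locally a monomial times a nonvanishing function, in the same coordinates. Since $\tilde\Sigma$ is compact, it is covered by finitely many coordinate cubes $[-1,1]^d$ on which this holds.

Fix one cube. The exponents of $Q_k\circ\pi$ are even because $Q_k\ge0$. By (5),

$$|\ell(\pi(z))|\asymp|z|^{a_0},\qquad(\sigma_1\cdots\sigma_k)(\pi(z))\asymp|z|^{c_k}$$

for integer vectors $a_0,c_k\ge0$. Put $c_0=0$ and $a_k=c_k-c_{k-1}$ for $k\ge1$. Then $\sigma_k(\pi(z))\asymp|z|^{a_k}$ off the coordinate hyperplanes.

Since $\sigma_k$ is bounded on $\Sigma$, we have $a_k\ge0$, and the estimate extends to the whole cube by continuity. Since $\sigma_1\asymp1$ on $\Sigma$, we have $a_1=0$. Now take $X(z)=\pi(z)/\ell(\pi(z))$. These maps cover $L$ because $\pi$ is onto. ■

**Proof of Theorem 1.1.** For each map in Lemma 2.2, consider

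$$F(v)=\sum_{k=1}^rv^{a_k-a_0}\quad\text{on}\quad V=\{v\in[0,1]^d:v^{a_0}>0\}.$$

The function $F$ is continuous and $F(v)\ge v^{-a_0}$. Its sublevel sets are therefore compact, and it attains its minimum. Let $\rho$ be the least of these finitely many minima. This number is defined by a first-order formula with integer coefficients, so it is algebraic by the Tarski–Seidenberg theorem [4].

Substituting $v_j=|z_j|^p$ in (6) gives

$$C^{-p}F(v)\le\|X(z)\|_p^p\le C^pF(v).$$

For every $p$, the point $v$ runs through all of $V$. Hence $C^{-p}\rho\le\mu_p\le C^p\rho$. This proves (3) and shows that $\mu_p\to\rho$. Evaluating at a matrix of rank $s$ gives $\rho\le s$.

By the definition of $b$, there is $c>0$ with $\sigma_b\ge c$ on $L$. For $v\in V$ and $k\le b$, estimate (6) at $z_j=v_j^{1/p}$ gives $v^{a_k-a_0}\ge(c/C)^p$. Letting $p\to0$, we see that each of the first $b$ terms of $F$ is at least $1$. Thus $\rho\ge b$.

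If $\rho=b$, all the other terms vanish at an optimal $v$. By (6), the matrix $X(v)$ then has rank $b$, so $s=b$. ■

**Proof of Theorem 1.2.** For a matrix $X$ over $\mathbb R(t)$ and $k\le\operatorname{rank}(X)$, estimate (5) gives $\sigma_k(X(t))\asymp t^{d_k-d_{k-1}}$ as $t\to\infty$. Therefore

$$S_u(X)=\lim_{p\to0}\|X(u^{1/p})\|_p^p.\tag{7}$$

If $\mathcal A(X(t))=y$, it follows that $\rho\le S_u(X)$.

For the converse, note that the points $v=(u^{-\kappa_1},\dots,u^{-\kappa_d})$, with $u>1$ and positive integers $\kappa_j$, are dense in $V$. It suffices to write $F(v)$ in the form $S_u(Y)$ for such $v$.

The curve $X(t^{-\kappa_1},\dots,t^{-\kappa_d})$ is a convergent Laurent series in $1/t$ for large $t$. Its constant term lies in $L$, and its other coefficients lie in the null space of $\mathcal A$. By (6), its $k$-th singular value has order $t^{w_k}$, where $w_k=\langle\kappa,a_0-a_k\rangle$.

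Delete all terms of degree less than $\min\{0,w_r\}$. This leaves a Laurent polynomial $Y(t)$ with values in $L$, hence of rank at most $r$. By Weyl's inequality, each singular value has changed by $o(t^{w_r})$. Thus $S_u(Y)=\sum_ku^{w_k}=F(v)$. ■

## 3 Proof of Theorems 1.3 and 1.4

We shall use two constructions. The first shows that if all large elements of a ring containing $1/6$ are limits, then so are all its elements greater than $1$. The second supplies the large elements, first in $\mathbb Z[1/D]$ and then in any real number field.

Fix $u>1$. For $f\in\mathbb R(t)$ put $|f|=u^{\deg f}$, with $|0|=0$. This absolute value is multiplicative and satisfies $|f+g|\le\max\{|f|,|g|\}$, with equality if $|f|\ne|g|$. For a matrix $X$ over $\mathbb R(t)$ put

$$\tau_k(X)=\lim_{p\to0}\sigma_k^p\big(X(u^{1/p})\big),\qquad S(X)=S_u(X)=\sum_k\tau_k(X).$$

The following facts are limits of (5) and of standard singular value inequalities.

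- The sequence $\tau_k(X)$ is nonincreasing, and $\tau_1\cdots\tau_k$ is the largest absolute value of a $k\times k$ minor.
- $S(X\oplus Y)=S(X)+S(Y)$ and $S(fX)=|f|S(X)$.
- $\tau_k(XP)\le\tau_k(X)$ if all entries of $P$ have absolute value at most $1$.
- $\tau_2(X)\le\tau_1(X-Y)$ if $Y$ has rank one.

Let $\mathcal R$ consist of $0$ and the limits of all rational instances. It contains every positive integer $k$, by the instance $\{I_k\}$. For nonzero $\gamma\in\mathcal R$, fix a rational instance $L_\gamma=X_0+N$ with limit $\gamma$, where $N$ is a linear space. For a scalar $h$ write $hL_\gamma=hX_0+N$. The condition $Z\in hL_\gamma$ is linear in the pair $(h,Z)$.

Our instances will contain diagonal blocks $Z\in hL_\gamma$, where $h$ is an entry of another block. Such a block is omitted if $\gamma=0$. Over $\mathbb R(t)$, Theorem 1.2 gives

$$S(Z)\ge|h|\gamma.\tag{8}$$

For upper bounds we choose the other blocks as functions of $t$, set $t=u^{1/p}$, and let $Z$ be $h(t)$ times a minimizer of (2) for $L_\gamma$. The block $Z$ then contributes exactly $|h|\gamma$ in the limit.

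Given $h_0,\dots,h_{n-1}$, we set $h_i=0$ for $i\ge n$ and write $H(h)=[h_{i+j}]_{0\le i,j<n}$ for the resulting anti-triangular Hankel matrix.

**Lemma 3.1** *Let $n\ge2$ and $\theta>0$, and let $H=H(h)\ne0$ be a matrix over $\mathbb R(t)$. Put $\Lambda=\max_i|h_i|\theta^i$, and let $r-1$ be the last index attaining this maximum.*

*(a) We have $\tau_1(H)\cdots\tau_r(H)\ge(\Lambda\theta^{1-r})^r$.*

*(b) If $\theta=(n/2)^{1/n}$, then $S(H)\ge\Lambda$. If in addition $r\ge2$, then $S(H)\ge\frac32\Lambda$.*

**Proof.** Expand the leading $r\times r$ minor. The term of a permutation $\pi$ has absolute value at most $\prod_i\Lambda\theta^{-i-\pi(i)}=(\Lambda\theta^{1-r})^r$. Equality holds for the anti-diagonal. Every other permutation has $i+\pi(i)>r-1$ for some $i$, so its term is strictly smaller. This proves (a).

By the arithmetic–geometric mean inequality, $S(H)\ge r\theta^{1-r}\Lambda$. For the value of $\theta$ in (b), we have $1\le\theta\le e^{1/(2e)}<4/3$. The log-concave function $r\mapsto r\theta^{1-r}$ equals $1$ at $r=1$, exceeds $3/2$ at $r=2$, and equals $2\theta\ge2$ at $r=n$. This proves (b). ■

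The next lemma is the main construction. Its point is that the zeros in $H(h)$ make it expensive to move an entry $h_j$ away from a geometric progression.

**Lemma 3.2** *Let $q\ge2$, $a\ge1$ and $k\ge a+2$ be integers, and let $\gamma,\gamma'\in\mathcal R$. Put $n=q(k+1)$, $\omega=(n/2)^{1/(k+1)}$ and*

$$f(v)=v+\gamma v^{-a}+\gamma'v^{-a-1}+(n-1)v^{-k}.$$

*Suppose that $f$ attains its minimum $\alpha$ over $(0,\infty)$ at a point $v_0>1$, and that*

$$0<2(\alpha-\omega)(\alpha/\omega)^{a+2}<1.\tag{9}$$

*Then there is a rational instance with limit $\alpha$, border rank one, and lowest rank greater than $q$.*

**Proof.** Let $L$ consist of the matrices

$$X=H(h)\oplus Z\oplus Z',\qquad h_q=1,\quad Z\in h_{q(a+1)}L_\gamma,\quad Z'\in h_{q(a+2)}L_{\gamma'}.$$

The rank of $H=H(h)$ is one more than the last index $i$ with $h_i\ne0$. Hence it exceeds $q$.

Take $h_i=t^{q-i}$ for $i<n$, and $u^q=v_0$. Then $H$ differs from the rank one matrix $[t^{q-i-j}]$ by entries of degree at most $q-n=-qk$. Thus $\tau_1(H)=v_0$ and $\tau_i(H)\le v_0^{-k}$ for $i\ge2$. This gives $\rho\le f(v_0)=\alpha$. If we instead take $Z$ and $Z'$ to be the corresponding multiples of fixed matrices, then $\sigma_2(X)\to0$ as $t\to\infty$. So the border rank is one.

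For the lower bound, suppose that $S(X)<\alpha$ for some $u>1$ and some solution $X$ over $\mathbb R(t)$. Let $\theta=(n/2)^{1/n}$, so that $\theta^q=\omega$. By (9),

$$\alpha<\omega+\tfrac12\le\tfrac32\omega=\tfrac32|h_q|\theta^q.$$

Lemma 3.1(b) therefore gives $|h_i|\theta^i<|h_0|$ for all $i\ge1$. Put

$$v=|h_0|=\tau_1(H),\qquad z=h_1/h_0,\qquad\epsilon=S(H)-v.$$

Then $\omega<v<\alpha$, $|z|<1/\theta$ and $\epsilon<\alpha-\omega<1/2$.

We first bound $\epsilon$ from below. Apply Lemma 3.1(a) with $v^{1/q}$ in place of $\theta$. The indices $0$ and $q$ both give the value $v$, so $r\ge2$ and $\Lambda\ge v$. Dividing by $\tau_1(H)=v$ and using the arithmetic–geometric mean inequality, we obtain

$$\epsilon\ge(r-1)v^{1-r/q}.$$

The right side is log-concave in $r\in[2,n]$, so it is at least the smaller of its values at $2$ and $n$. Its value at $2$ is at least $1>\epsilon$. Hence

$$\epsilon\ge(n-1)v^{-k}.\tag{10}$$

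We next determine $|h_j|$ for $j\le q(a+2)$. Put $g_i=h_{i+1}-zh_i$. Then $H(g)=H(J-zI)$, where $J$ is the shift matrix that moves each column of $H$ one place to the left. Hence $\tau_i(H(g))\le\tau_i(H)$ for all $i$.

Each $h_0g_i$ is either zero or a $2\times2$ minor of $H$, so $\tau_1(H(g))\le\tau_2(H)$. It follows that $S(H(g))\le2\epsilon$, and Lemma 3.1(b) gives $|g_i|\le2\epsilon\theta^{-i}$. Therefore

$$|h_j-h_0z^j|=\Big|\sum_{i<j}z^{j-1-i}g_i\Big|\le2\epsilon\theta^{1-j},\qquad j\ge1.\tag{11}$$

For $j=q$, the right side is less than $1=|h_q|$. Thus $v|z|^q=1$, and so $|h_0z^j|=v^{1-j/q}$. For $j\le q(a+2)$, the ratio of the right side of (11) to this number is

$$2\epsilon\,\frac\theta v\Big(\frac v\omega\Big)^{j/q}\le2(\alpha-\omega)\Big(\frac\alpha\omega\Big)^{a+2}<1.$$

Hence $|h_j|=v^{1-j/q}$ for these $j$. Now (8) and (10) give $S(X)\ge f(v)\ge\alpha$, a contradiction. By Theorem 1.2, $\rho=\alpha$. ■

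**Proposition 3.1** *Let $A$ be a subring of $\mathbb R$ containing $1/6$. Suppose that $A\cap[C,\infty)\subset\mathcal R$ for some $C$. Then every $\alpha\in A$ with $\alpha>1$ is the limit of rational instances with border rank one and arbitrarily large lowest rank.*

**Proof.** The numbers $2^i3^j$, with $i,j\in\mathbb Z$, are units of $A$ and are dense in $(0,\infty)$. For a large integer $a$, choose such a unit $v_0$ with

$$\frac1{20a}<\beta:=\alpha-v_0<\frac1{10a}.$$

If $a$ is large enough, then $v_0>1$, $\beta v_0^a>2C$ and $2\beta(\alpha/v_0)^{a+2}<1$. Fix these $a$ and $v_0$.

Let $k\to\infty$. Choose integers $q=q(k)$ so that, with $n=q(k+1)$ and $\nu=(n-1)v_0^{-k}$,

$$k\nu\longrightarrow v_0-(a+\tfrac12)\beta>0.$$

This is possible because increasing $q$ by one changes $k\nu$ by $k(k+1)v_0^{-k}$, which tends to zero. We then have $q\to\infty$, $\nu\to0$ and $\omega=(n/2)^{1/(k+1)}\to v_0$. In particular, (9) holds for large $k$.

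Define $\xi,\xi'$ by

$$\xi+\xi'=\beta-\nu,\qquad a\xi+(a+1)\xi'=v_0-k\nu.\tag{12}$$

This system has determinant one, so $\xi,\xi'\in A$. Both numbers tend to $\beta/2$. For large $k$, the elements $\gamma=\xi v_0^a$ and $\gamma'=\xi'v_0^{a+1}$ of $A$ are therefore positive and exceed $C$, so they lie in $\mathcal R$.

For the convex function $f$ of Lemma 3.2, the equations (12) say that $f(v_0)=\alpha$ and $f'(v_0)=0$. Thus Lemma 3.2 applies. ■

We turn to the second construction. It allows many more terms, at the price of adding a large integer to the limit.

**Lemma 3.3** *Let $M$ be a positive integer, let $\gamma_1,\dots,\gamma_n\in\mathcal R\cap[0,\Gamma]$ with $\Gamma>0$, and put $f(v)=Mv+\sum_k\gamma_kv^{-k}$. Suppose that $v_0>1$, $f'(v_0)=0$ and $f(v_0)\le2M$. Then $f(v_0)+M'\in\mathcal R$ for every integer $M'\ge\Gamma(1-1/v_0)^{-2}$.*

**Proof.** With free variables $x,h_1,\dots,h_n$, put

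$$G=\begin{bmatrix}1&h_1&\cdots&h_{n-1}\\h_1&h_2&\cdots&h_n\end{bmatrix},\qquad B=\begin{bmatrix}x&1\\1&h_1\end{bmatrix}.$$

Let $L$ consist of the direct sums $X$ of $M'$ copies of $G$, $M$ copies of $B$, and blocks $Z_k\in h_kL_{\gamma_k}$ for $1\le k\le n$. The choice $x=t$, $h_k=t^{-k}$, $u=v_0$ makes $G$ and $B$ of rank one. It gives $\rho\le M'+f(v_0)$.

Conversely, let $X$ be a solution over $\mathbb R(t)$. We always have $S(G)\ge1$. If $|xh_1-1|\ge1$, then $S(B)\ge2$, so $S(X)\ge M'+2M\ge M'+f(v_0)$.

Otherwise $|x||h_1|=1$, and $S(B)\ge v:=\max\{1,1/|h_1|\}$. If $|h_k|\ge v^{-k}$ for all $k$, then (8) gives $S(X)\ge M'+f(v)\ge M'+f(v_0)$.

In the remaining case, let $j\ge2$ be the first index with $|h_j|<v^{-j}$. The minor $h_j-h_1h_{j-1}$ of $G$ has absolute value at least $v^{-j}$. Since $\tau_1(G)\ge1\ge v^{-j}$,

$$S(G)\ge\tau_1(G)+v^{-j}/\tau_1(G)\ge1+v^{-j}.$$

Thus $S(X)\ge M'+f_j(v)$, where

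$$f_j(v)=Mv+\sum_{k<j}\gamma_kv^{-k}+M'v^{-j}.$$

For $v\ge v_0$, summing a geometric series shows that $f_j(v)\ge f(v)\ge f(v_0)$. Moreover, since $k\le j(k-j+1)$ for $k\ge j$,

$$v_0f_j'(v_0)=\sum_{k\ge j}k\gamma_kv_0^{-k}-jM'v_0^{-j}\le jv_0^{-j}\big(\Gamma(1-1/v_0)^{-2}-M'\big)\le0.$$

By convexity, $f_j(v)\ge f_j(v_0)\ge f(v_0)$ for $v\le v_0$ as well. Theorem 1.2 now gives $\rho=M'+f(v_0)$. ■

In both applications we write $f(v)=Mv+g(1/v)$, where $g$ is a polynomial with $g(0)=0$, and we put $z=1/v_0$. The condition $f'(v_0)=0$ then reads $z^2g'(z)=M$.

**Proposition 3.2** *Every rational number greater than $1$ belongs to $\mathcal R$.*

**Proof.** By Proposition 3.1, it suffices to show that $\mathcal R$ contains all large elements of $\mathbb Z[1/D]$ whenever $D$ is a positive multiple of $6$.

Put $z=(D-1)/D$, so that $\mathbb Z[z]=\mathbb Z[1/D]$. Given $\xi$ in this ring, choose $g_1,g_2\in\mathbb Z[x]$ with $g_1(z)=\xi$ and $g_2(z)=g_1'(z)/D$. The polynomial

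$$g_0=g_1-(Dx-D+1)g_2=\sum_kc_kx^k$$

satisfies $g_0(z)=\xi$ and $g_0'(z)=0$.

Subtracting integer multiples of $x^i(Dx-D+1)^2$ preserves these two equations. Working down from the top degree, we may therefore assume that $0\le c_k<D^2$ for $k\ge2$. Then

$$-D^4\le c_1=-\sum_{k\ge2}kc_kz^{k-1}\le0,\qquad g_0(z)-c_0=\sum_{k\ge2}(1-k)c_kz^k\le0.$$

Let $g=g_0-c_0+D^4(x+x^3)$. Its coefficients are integers in $[0,2D^4]$, and

$$M=z^2g'(z)=D^4(z^2+3z^4)$$

is a positive integer. The number

$$f(1/z)=D^4(2z+4z^3)+\xi-c_0$$

differs from $\xi$ by an integer. It is at most $2M$, because $\xi-c_0\le0$ and $1+2z^2\le z+3z^3$ for $z\ge5/6$.

Lemma 3.3 applies for all $M'\ge2D^6$. Since $2M\le8D^4$, every element of $\mathbb Z[1/D]$ that is at least $2D^6+8D^4$ lies in $\mathcal R$. ■

**Proposition 3.3** *Let $K\subset\mathbb R$ be a number field. Then all sufficiently large elements of $K$ belong to $\mathcal R$.*

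**Proof.** By Proposition 3.2, we may assume that $d=[K:\mathbb Q]\ge2$. Let $\iota_1,\dots,\iota_{d-1}$ be the embeddings of $K$ into $\mathbb C$ other than the inclusion.

Since $K$ is dense in $K\otimes_{\mathbb Q}\mathbb R$, there is $z\in K\cap(5/6,1)$ such that the numbers $z_j=\iota_j(z)$ are distinct and have real parts less than $-1$. The polynomial $Q(x)=\prod_j(x-z_j)^2$ is real, and all its coefficients are at least $1$. Put

$$v_0=1/z,\qquad\lambda=\tfrac52+zQ'(z)/Q(z)\ge\tfrac52.$$

Let $M\ge4$ be an integer, to be fixed in terms of $z$ alone. Let $\xi\in K$ satisfy

$$|\xi-Mv_0(1+1/\lambda)|\le1.\tag{13}$$

Then $\xi\le\frac65\cdot\frac75M+1\le2M$. We seek $g\in\mathbb Q[x]$ with $g(0)=0$ and

$$g(z)=\xi-Mv_0,\qquad zg'(z)=Mv_0.\tag{14}$$

These two equations in $K$ form a rational linear system for the coefficients of $g$. Its real solutions are the real polynomials that satisfy (14) together with the conjugate equations at $z_1,\dots,z_{d-1}$.

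By Hermite interpolation, there is a unique polynomial $R_n$ of degree less than $2d-2$ such that $x^nR_n$ satisfies the equations at $z_1,\dots,z_{d-1}$. It is real by uniqueness. Since $|z_j|>1$, its coefficients tend to zero as $n\to\infty$. For any real $c,c'$, the polynomial

$$g(x)=(cx^2+c'x^3)Q(x)+x^n\big(2Q(x)+R_n(x)\big)$$

also satisfies the equations at $z_1,\dots,z_{d-1}$.

Put $U=cz^2Q(z)$ and $U'=c'z^3Q(z)$. Since $z<1$, the equations at $z$ take the form

$$U+U'=\xi-Mv_0+o(1),\qquad(\lambda-\tfrac12)U+(\lambda+\tfrac12)U'=Mv_0+o(1)$$

as $n\to\infty$. They determine $c$ and $c'$. By (13), for large $n$ both $U$ and $U'$ are within $\lambda+1$ of $Mv_0/(2\lambda)$. Fix $M$ so large that this forces $c,c'>1$.

For large $n$, every nonzero coefficient of $g$ now lies in $(1,\Gamma)$, where $\Gamma$ depends only on $z$ and $M$. The required size of $n$ depends on $\xi$, but $M$ and $\Gamma$ do not.

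Rational solutions of a rational linear system are dense among its real solutions. Keeping the zero coefficients equal to zero, we may thus take $g\in\mathbb Q[x]$ with the same bounds. Its coefficients lie in $\mathcal R$ by Proposition 3.2.

Lemma 3.3 gives $\xi+M'\in\mathcal R$ for all integers $M'\ge\Gamma(1-z)^{-2}$. Every large element of $K$ has this form for some $\xi$ satisfying (13). ■

**Proof of Theorem 1.3.** Fix $R\ge s$. Apply Propositions 3.3 and 3.1 to the field $\mathbb Q(\rho)$. They give a rational instance $L'$ with limit $\rho/b>1$, border rank one, and lowest rank greater than $R$. Define

$$L=\big\{(1-c)I_s\oplus\underbrace{Z\oplus\cdots\oplus Z}_{b}:\ c\in\mathbb R,\ Z\in cL'\big\}.\tag{15}$$

If $c\ne0$, the rank exceeds $R$. If $c=0$, the rank is at least $s$, with equality only for $Z=0$. So (1) has a unique solution, and it has rank $s$.

Taking $c=1$ shows that the limit is at most $\rho$ and the border rank is at most $b$. For the lower bound on the limit, work over $\mathbb R(t)$. If $|c|<1$, then $|1-c|=1$ and $S(X)\ge s\ge\rho$. If $|c|\ge1$, then $S(X)\ge\rho$ by (8). Hence the limit is $\rho$.

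For real $c$, either $1-c$ or $c$ has modulus at least $1/2$. Thus $\sigma_b$ is bounded away from zero on $L$, and the border rank is $b$.

Finally, every nonzero difference of two elements of $L$ has rank at least $b$. Let $\mathcal A$ be the orthogonal projection whose null space consists of these differences and $0$. It has rational entries, is a contraction, and annihilates no nonzero matrix of rank at most $b-1$. By compactness, $\delta_{b-1}<1$.

The last assertion of the theorem follows from this construction with $b=1$, the instance $\{I_1\}$, and Theorem 1.1. ■

**Proof of Theorem 1.4.** For (ii), we may assume $R\ge s$. Take (15) with $b=s-1$ and $\rho=s-\frac12$. Matrices with $c=0$ have $\|X\|_p^p\ge s$. For small $p$, every minimizer therefore has $c\ne0$, and hence rank greater than $R$.

For (i), suppose that $\delta_{s-1}<1$ and $b<s$. Then there are matrices $Y_j$ of rank at most $s-1$ with $\mathcal A(Y_j)\to y$. They are bounded by Definition 1.1. A limit point lies in $L$ and has rank less than $s$, which is impossible. So we may assume $b=s$, that is, $\sigma_s\ge c>0$ on $L$.

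Let $X$ be a minimizer of (2). Comparison with a fixed matrix of rank $s$ gives $\|X\|_p^p\le s+O(p)$, while $\sigma_i^p(X)\ge1-O(p)$ for $i\le s$. Hence $\sigma_1^p(X)\le1+O(p)$ and $\sigma_{s+1}^p(X)=O(p)$. The minimizers thus stay in a fixed closed ball, and $\sigma:=\sigma_{s+1}(X)$ tends to zero uniformly as $p\to0$.

We use the Łojasiewicz inequality [4, Corollary 2.6.7]: if $\phi,\psi$ are continuous semialgebraic functions on a compact semialgebraic set, and $\psi$ vanishes wherever $\phi$ does, then $|\psi|\le C|\phi|^\eta$ for some $C,\eta>0$. Take $\phi=\sigma_{s+1}$, and let $\psi$ be the distance to the closed set of solutions of (1). We obtain $Y\in L$ of rank $s$ with $\|X-Y\|_F\le C\sigma^\eta$.

The functions $x\mapsto x^p$, $0<p\le1$, have a common Lipschitz constant on $[c,\infty)$. By Weyl's inequality,

$$0\le\|Y\|_p^p-\|X\|_p^p\le C'\sigma^\eta-\sigma^p.$$

For $p<\eta/2$ and small $\sigma$, this forces $\sigma=0$. ■

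## 4 Remarks

**Remark 4.1 (A small example)** The instances in Theorem 1.3 are very large, but irrational limits already occur in size $7\times7$. Let $L=\{H(h):h_1=1\}$ with $n\ge2$, so that $b=1$ and $s=2$. Up to a permutation of rows and columns, the case $n=2$ is the example in [10].

Lemma 3.1(a), applied with $\theta=v=\tau_1(H)$, gives $S(H)\ge v+(r-1)v^{1-r}$ for some $2\le r\le n$. By log-concavity, the worst case is $r=2$ or $r=n$. The choices $h=(0,1,0,\dots,0)$ and $h_i=t^{1-i}$ attain the two resulting minima. Hence

$$\rho=\min\Big\{2,\ \frac n{n-1}(n-1)^{2/n}\Big\}.$$

For $n=7$ this is $\frac76\,6^{2/7}=1.9466\ldots$.

**Remark 4.2 (The noisy problem)** Let $\mu_p(\eta)$ be the minimum of $\|X\|_p^p$ subject to $\|\mathcal A(X)-y\|_2\le\eta$, the noisy problem considered in [7]. For small fixed $\eta>0$, the feasible set contains a matrix of rank $b$, and $\sigma_b$ is bounded away from zero on it. Hence $\mu_p(\eta)\to b$ as $p\to0$. For fixed $p$, compactness gives $\mu_p(\eta)\to\mu_p$ as $\eta\to0$. Thus

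$$\lim_{\eta\to0}\lim_{p\to0}\mu_p(\eta)=b,\qquad\lim_{p\to0}\lim_{\eta\to0}\mu_p(\eta)=\rho.$$

By Theorem 1.1, the two limits agree if and only if $b=s$.

**Remark 4.3** Theorems 1.1, 1.2 and 1.4(i) apply to matrix completion. The constructions in §3, however, use equations that identify different entries. We have not determined which algebraic numbers occur when $\mathcal A$ only samples entries.

## References

[1] D. Alessandrini, Logarithmic limit sets of real semi-algebraic sets, Adv. Geom. 13 (2013), 155–190.

[2] G. M. Bergman, The logarithmic limit-set of an algebraic variety, Trans. Amer. Math. Soc. 157 (1971), 459–469.

[3] E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, Publ. Math. IHÉS 67 (1988), 5–42.

[4] J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

[5] G. M. Fung and O. L. Mangasarian, Equivalence of minimal $\ell_0$- and $\ell_p$-norm solutions of linear equalities, inequalities and linear programs for sufficiently small $p$, J. Optim. Theory Appl. 151 (2011), 1–10.

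[6] K. Kaveh and P. Makhnatch, Invariant factors as limit of singular values of a matrix, arXiv:1811.07706.

[7] M.-J. Lai, Y. Liu, S. Li and H. Wang, On the Schatten $p$-quasi-norm minimization for low-rank matrix recovery, Appl. Comput. Harmon. Anal. 51 (2021), 157–170.

[8] M. Malek-Mohammadi, M. Babaie-Zadeh and M. Skoglund, Performance guarantees for Schatten-$p$ quasi-norm minimization in recovery of low-rank matrices, arXiv:1407.3716.

[9] J. Peng, S. Yue and H. Li, NP/CLP equivalence: a phenomenon hidden among sparsity models for information processing, arXiv:1501.02018.

[10] N. Razin and N. Cohen, Implicit regularization in deep learning may not be explainable by norms, Advances in Neural Information Processing Systems 33, 2020.

[11] B. Recht, M. Fazel and P. Parrilo, Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization, SIAM Review 52 (2010), 471–501.

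[12] R. Zhang and S. Li, Optimal RIP bounds for sparse signals recovery via $\ell_p$ minimization, Appl. Comput. Harmon. Anal. 47 (2019), 566–584.

[13] Y.-B. Zhao, Approximation theory of matrix rank minimization and its application to quadratic equations, arXiv:1010.0851.
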